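\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{con}{Condition}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\dist}{dist}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\jj}{\mathbf{j}}
\newcommand{\kk}{\mathbf{k}}
\newcommand{\al}{\bm{\alpha}}
\newcommand{\x}{\bm{x}}
\newcommand{\z}{\bm{z}}
\newcommand{\h}{\bm{h}}
\newcommand{\uu}{\bm{u}}
\newcommand{\w}{\bm{w}}
\newcommand{\p}{\bm{p}}
\newcommand{\ta}{\mathtt{a}}
\newcommand{\tb}{\mathtt{b}}

\begin{document}
\title{Linear Convergence of Quaternion Wirtinger Flow via Three Seminorms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Chen and Ng that spectrally
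initialized quaternion Wirtinger flow converges linearly to a $d$-dimensional
signal from $n\gtrsim d\log n$ Gaussian phaseless measurements. We show that it
suffices to control the sizes of the measurement vectors and to keep three
empirical seminorms close to their population versions. One application of
Bernstein's inequality on one net of constant mesh handles all three seminorms.
The rest is a brief deterministic calculation, in which no sum of fourth powers
of the error is estimated. The sample size, step size and rate of the original
theorem are retained.
\end{abstract}

\section{Introduction}
\IEEEPARstart{Q}{uaternions} allow the channels of a color image to be treated
as one signal, and many imaging devices record only intensities. These two facts
motivate quaternion phase retrieval, in which $\x\in\Q^d$ is to be found from
$y_k=|\al_k^*\x|^2$, $k=1,\dots,n$. Chen and Ng \cite{CN} formulated this problem
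and extended to it the Wirtinger flow (WF) of Cand\`es, Li and Soltanolkotabi
\cite{CLS}. Their main result \cite[Theorem 2]{CN} says that, given
$n\gtrsim d\log n$ Gaussian measurements, each step of quaternion Wirtinger flow
(QWF) with step size of order $1/d$ shrinks the squared error by a factor
$1-c_1/d$.

The proofs in \cite{CLS,CN} derive a regularity condition from a local curvature
condition and a local smoothness condition. The two are linked by the quartic sum
$\frac1n\sum_k|\al_k^*\h|^4$, where $\h$ is the current error. This sum is not
uniformly concentrated when $n\ll d^2$, which is the main difficulty. In
\cite{CN}, the curvature condition requires the concentration of sixteen real
matrices, a one-sided tail bound of Bentkus, and a further net of mesh about
$d^{-2}$ over the direction and the length of $\h$. The smoothness condition then
requires its own three-term estimate. The same division into two conditions is
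used for structured signals in \cite{Sol} and, recently, for fusion frames in
\cite{LGW}.

Other routes are known. For real signals, one can prove local strong convexity by
truncating the terms of the Hessian \cite{CHLW}, or obtain much longer steps by a
leave-one-out analysis \cite{MWCC}. For complex signals, Yonel and Yazici
\cite{YY} deduce convergence from one deterministic hypothesis, namely that the
spectral matrix is concentrated for all signals at once. Testing it on the signal
$\al_1/\|\al_1\|$ gives $\|\al_1\|^4\lesssim n$, so for Gaussian vectors that
hypothesis needs $n\gtrsim d^2$.

Our purpose is to prove the theorem of Chen and Ng in full with as little
machinery as possible. The contributions are the following.
\begin{itemize}
\item (One Contraction Lemma)\textbf{.} The correlation between the gradient and
the error is $\frac14(\|\w\|_{L_2}^2-\|\p\|_{L_2}^2)$ for two real vectors $\w$
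and $\p$, and the residual is $\frac12(\w+\p)$. One comparison of $\w$ with $\p$
therefore gives both curvature and smoothness (Lemma \ref{lem:step}).
\item (One Concentration Lemma)\textbf{.} This comparison involves only three
seminorms of $\h$, two of which also govern the initialization
(Lemma \ref{lem:init}). A seminorm supplies its own Lipschitz bound, so a net of
constant mesh suffices (Lemma \ref{lem:conc}).
\end{itemize}

Several ingredients come from earlier work. Completing the square in the
curvature term, passing from a regularity inequality to contraction, and
truncating $y_k$ at level $\log n$ all appear in \cite{CLS}. The use of $\ell_1$
averages for quadratic measurements goes back to PhaseLift \cite{CSV}. The idea of
bounding the completed square from below by a squared $\ell_1$ average is, to our
knowledge, due to Soltanolkotabi \cite[Section 7.4]{Sol} in the real case, and we
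regard that as the closest argument. What we add is the reduction of the whole
proof to three seminorms, the use of the completed square to bound the gradient as
well, and the inequality in Lemma \ref{lem:mean}(c). The last of these shows that
even over $\Q$ the $\ell_1$ bound beats the crudest estimate of the negative term.

Section \ref{sec:pre} fixes notation and lists the textbook facts we use. Section
\ref{sec:qwf} recalls the algorithm, then states and proves the theorem. Section
\ref{sec:end} contains closing comments. The Gaussian expectations are computed in
the Appendix. No lemma of \cite{CN} is assumed.

\section{Notations and Preliminaries}\label{sec:pre}
Vectors and matrices are boldface, quaternion scalars are in typewriter font, and
logarithms are natural. The Euclidean norm is $\|\cdot\|$. For a vector $\bm v$
with $n$ entries we put
\[
\|\bm v\|_{L_1}=\frac1n\sum_{k=1}^n|v_k|,\qquad
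\|\bm v\|_{L_2}=\Big(\frac1n\sum_{k=1}^n|v_k|^2\Big)^{1/2},\qquad
\|\bm v\|_\infty=\max_k|v_k|,
\]
so that $\|\bm v\|_{L_1}\le\|\bm v\|_{L_2}$.

\subsection{Quaternion Vectors and Matrices}
Following \cite{CN}, we write $\Q=\R+\R\ii+\R\jj+\R\kk$ for the quaternions and
${}^*$ for the conjugate transpose. We will use
\[
|\ta\tb|=|\ta||\tb|,\qquad \Re(\bar\ta\tb)=\Re(\bar\tb\ta),\qquad
|\ta+\tb|^2=|\ta|^2+2\Re(\bar\ta\tb)+|\tb|^2 .
\]
When $\Q^d$ is identified with $\R^{4d}$, the Euclidean inner product is
$\Re(\uu^*\bm v)$. A Hermitian quaternion matrix $\bm S$ is unitarily similar to a
real diagonal matrix \cite[Corollary 6.2]{Zhang}. Hence a unit eigenvector for its
largest eigenvalue maximizes $\uu^*\bm S\uu$ over the unit sphere.

\subsection{Probabilistic Tools}
Let $\mathcal N_\Q$ be the law of a quaternion whose four real coordinates are
independent centered Gaussians of variance $\frac14$. We need two standard facts.

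\begin{pro}[Bernstein's inequality, {\cite[Corollary 2.11]{BLM}}]\label{pro:bern}
Let $Y_1,\dots,Y_n$ be independent copies of a real random variable $Y$ with
$\E|Y|^l\le\frac{l!}{2}vL^{l-2}$ for all integers $l\ge2$. Then for $t>0$,
\[
\PP\Big(\Big|\frac1n\sum_{k=1}^nY_k-\E Y\Big|\ge t\Big)
\le2\exp\Big(-\frac{nt^2}{2v+2Lt}\Big).
\]
\end{pro}

\begin{pro}[{\cite[Corollary 4.2.13]{Ver}}]\label{pro:net}
For $0<\theta\le1$, the unit sphere of $\R^{4d}$ has a $\theta$-net consisting of
at most $(3/\theta)^{4d}$ unit vectors.
\end{pro}

\section{Quaternion Wirtinger Flow}\label{sec:qwf}
\subsection{The Algorithm}
Fix $\x\in\Q^d$ with $\|\x\|=1$. Let $\bm A=[\al_1,\dots,\al_n]^*\in\Q^{n\times d}$,
$n\ge2$, have independent $\mathcal N_\Q$ entries. Write $\ta_k=\al_k^*\x$, so that
$y_k=|\ta_k|^2$. QWF starts from $\z_0=\lambda_0\bm\nu$, where
$\lambda_0=(\frac1n\sum_ky_k)^{1/2}$ and $\bm\nu$ is a unit eigenvector for the
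largest eigenvalue of $\bm S=\frac1n\sum_ky_k\al_k\al_k^*$. It then iterates
\begin{equation}\label{eq:qwf}
\z_{t+1}=\z_t-\eta\nabla f(\z_t),\qquad
\nabla f(\z):=\frac1n\sum_{k=1}^n\big(|\al_k^*\z|^2-y_k\big)\al_k\al_k^*\z .
\end{equation}
Errors are measured modulo a right phase factor:
\begin{equation}\label{eq:dist}
\dist^2(\z,\x):=\min_{\mathtt q\in\Q,\ |\mathtt q|=1}\|\z-\x\mathtt q\|^2
=\|\z\|^2+1-2|\x^*\z| .
\end{equation}

\subsection{Linear Convergence}
\begin{theorem}\label{thm}
For every $K\ge1$ there is a constant $C$, depending only on $K$, with the
following property. If $n\ge Cd\log n$, then with probability at least
$1-n^{-10}$, for every step size
\[
0<\eta\le\min\Big\{\frac Kd,\ \frac{10^{-5}}{\log n}\Big\}
\]
and every $t\ge0$, the QWF iterates satisfy
\begin{equation}\label{eq:rate}
\dist^2(\z_{t+1},\x)\le\Big(1-\frac{\eta}{400}\Big)\dist^2(\z_t,\x).
\end{equation}
\end{theorem}

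\begin{rem}
Theorem \ref{thm} contains \cite[Theorem 2]{CN}. That theorem assumes
$\eta=O(1/d)$, say $\eta\le K/d$ for an absolute constant $K\ge1$, and
$n\ge C_1d\log n$. It asserts contraction by a factor $1-c_1/d$ with probability
at least $1-C_2n^{-9}-C_3n\exp(-C_4d)$. Take $C_1=C$, $C_2=C_3=1$ and
$C_4=10^{-5}/K$. If $\log n>C_4d$, this probability bound is negative and there is
nothing to prove. Otherwise $K/d\le10^{-5}/\log n$, and (\ref{eq:rate}) is the
assertion with $c_1=\eta d/400$. As in \cite{CN}, $c_1$ is a constant when $\eta$
is a fixed multiple of $1/d$.
\end{rem}

The proof rests on the following functions of $\uu\in\Q^d$:
\begin{align*}
N_1(\uu)&=\Big(\frac1n\sum_{k=1}^n|\al_k^*\uu|^2\Big)^{1/2},\\
N_2(\uu)&=\Big(\frac1n\sum_{k=1}^n|\ta_k|^2|\al_k^*\uu|^2\Big)^{1/2}
=(\uu^*\bm S\uu)^{1/2},\\
N_3(\uu)&=\frac1n\sum_{k=1}^n\big|\Re(\bar\ta_k\al_k^*\uu)\big| .
\end{align*}
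Define $M_1,M_2,M_3$ by the same formulas, with the average over $k$ replaced by
an expectation. Each of these six functions is a norm of a real-linear image of
$\uu$, and hence a seminorm on $\R^{4d}$. Lemma \ref{lem:mean} in the Appendix
gives
\begin{equation}\label{eq:M}
M_1(\uu)=\|\uu\|,\qquad M_2(\uu)^2=\|\uu\|^2+\tfrac12|\x^*\uu|^2,
\end{equation}
\begin{equation}\label{eq:gap}
3M_3(\uu)\ge1.02\,M_2(\uu)\quad\text{whenever }\x^*\uu\in\R .
\end{equation}

\begin{con}{\rm (Seminorm Condition)}
We say that $\mathrm{SC}(\delta)$ holds if
$|N_i(\uu)-M_i(\uu)|\le\delta\|\uu\|$ for all $\uu\in\Q^d$ and $i=1,2,3$.
\end{con}

Assuming this condition, we show that a step taken near $\x$ contracts the error
and that $\z_0$ lies near $\x$. Both arguments are deterministic. We verify the
condition afterwards.

\subsubsection{Local Contraction}
\begin{lem}\label{lem:step}
Assume $\mathrm{SC}(\delta)$ with $\delta\le10^{-3}$. If
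$\dist(\z,\x)\le\frac1{500}$, $\eta>0$ and
$\eta\|\bm A\z\|_\infty^2\le\frac1{1600}$, then
\[
\dist^2\big(\z-\eta\nabla f(\z),\x\big)\le\Big(1-\frac\eta{400}\Big)\dist^2(\z,\x).
\]
\end{lem}

\begin{proof}
For a unit quaternion $\mathtt q$ we have
$\nabla f(\z\mathtt q)=\nabla f(\z)\mathtt q$, so replacing $\z$ by $\z\mathtt q$
changes neither the hypotheses nor the conclusion. We may thus assume that
$\x^*\z$ is real and nonnegative. Then $\h=\z-\x$ satisfies $\|\h\|=\dist(\z,\x)$
and $\x^*\h\in\R$. Put $\tb_k=\al_k^*\h$ and define $\p,\w\in\R^n$ by
\[
p_k=\Re(\bar\ta_k\tb_k),\qquad w_k=3p_k+2|\tb_k|^2 .
\]
Since $\al_k^*\z=\ta_k+\tb_k$,
\begin{equation}\label{eq:pm}
|\al_k^*\z|^2-y_k=2p_k+|\tb_k|^2=\frac{w_k+p_k}2,\qquad
\Re(\h^*\al_k\al_k^*\z)=p_k+|\tb_k|^2=\frac{w_k-p_k}2 .
\end{equation}

We compare $\p$ and $\w$ with $m:=M_2(\h)\ge\|\h\|$. From
$|p_k|\le|\ta_k||\tb_k|$ we get
\begin{equation}\label{eq:p}
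\|\p\|_{L_2}\le N_2(\h)\le1.001\,m .
\end{equation}
The triangle inequality, (\ref{eq:gap}) and $\|\h\|\le\frac1{500}$ give
\begin{equation}\label{eq:w}
\|\w\|_{L_2}\ge\|\w\|_{L_1}\ge3N_3(\h)-2N_1(\h)^2
\ge1.02\,m-3\delta\|\h\|-3\|\h\|^2\ge1.01\,m .
\end{equation}
In particular, $\|\p\|_{L_2}^2\le0.99\|\w\|_{L_2}^2$ and $\|\w\|_{L_2}\ge\|\h\|$.

By (\ref{eq:qwf}) and (\ref{eq:pm}), it follows that
\begin{equation}\label{eq:curv}
\Re\big(\h^*\nabla f(\z)\big)=\frac{\|\w\|_{L_2}^2-\|\p\|_{L_2}^2}4
\ge\frac{\|\w\|_{L_2}^2}{400},
\end{equation}
and, using the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:smooth}
\|\nabla f(\z)\|=\max_{\|\uu\|=1}|\uu^*\nabla f(\z)|
\le\|\bm A\z\|_\infty\,\Big\|\frac{\w+\p}2\Big\|_{L_2}\max_{\|\uu\|=1}N_1(\uu)
\le2\|\bm A\z\|_\infty\|\w\|_{L_2}.
\end{equation}
The squared distance after the step is therefore at most
\[
\|\h-\eta\nabla f(\z)\|^2
\le\|\h\|^2-\eta\Big(\frac1{200}-4\eta\|\bm A\z\|_\infty^2\Big)\|\w\|_{L_2}^2
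\le\Big(1-\frac\eta{400}\Big)\|\h\|^2 .\qedhere
\]
\end{proof}

\begin{rem}
The quartic sum $\frac1n\sum_k|\tb_k|^4$ is contained in $\|\w\|_{L_2}^2$ and may
be large. We never need to bound it, because the same quantity $\|\w\|_{L_2}$
measures the gain in (\ref{eq:curv}) and the loss in (\ref{eq:smooth}). Also,
(\ref{eq:p}) bounds $\|\p\|_{L_2}$ through the matrix $\bm S$, which the
initialization requires anyway. This removes the estimate of
$\frac1n\sum_kp_k^2$ that \cite{CN} singles out as an obstacle caused by
non-commutativity.
\end{rem}

\subsubsection{Spectral Initialization}
\begin{lem}\label{lem:init}
If $\mathrm{SC}(\delta)$ holds with $\delta\le10^{-3}$, then
$\dist^2(\z_0,\x)\le25\delta$.
\end{lem}

\begin{proof}
The vector $\bm\nu$ maximizes $N_2$ on the unit sphere, so
$M_2(\bm\nu)\ge M_2(\x)-2\delta=\sqrt{3/2}-2\delta$. Squaring and using
(\ref{eq:M}) gives $|\x^*\bm\nu|\ge|\x^*\bm\nu|^2\ge1-10\delta$. Moreover,
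$\lambda_0=N_1(\x)$ lies within $\delta$ of $1$. By (\ref{eq:dist}),
\[
\dist^2(\z_0,\x)=(\lambda_0-1)^2+2\lambda_0\big(1-|\x^*\bm\nu|\big)
\le\delta^2+20\delta(1+\delta)\le25\delta.\qedhere
\]
\end{proof}

\subsubsection{Seminorm Condition}
\begin{lem}\label{lem:conc}
Let $0<\delta\le1$ and $L=12\log n$. There is a constant $C_\delta$ such that, if
$n\ge C_\delta d\log n$, then with probability at least $1-n^{-10}$ we have
$\mathrm{SC}(\delta)$ and
\begin{equation}\label{eq:max}
\max_k|\ta_k|^2\le L,\qquad\max_k\|\al_k\|^2\le2d+L .
\end{equation}
\end{lem}

\begin{proof}
Put $\theta=\delta/6$. Since $n\ge C_\delta\log2$, we may assume that $n$ is large
in terms of $\delta$. Markov's inequality and Lemma \ref{lem:mean}(a) give
\[
\PP(|\ta_k|^2>L)\le4n^{-12},\qquad
\PP(\|\al_k\|^2>2d+L)\le4^de^{-2d-L}\le n^{-12}.
\]
So (\ref{eq:max}) fails with probability at most $5n^{-11}$.

\emph{A fixed direction.} Fix a unit vector $\uu$, and write $\ta=\al_1^*\x$ and
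$\tb=\al_1^*\uu$. The quantities $N_1(\uu)^2$, $N_2(\uu)^2$, $N_3(\uu)$ are
averages of $n$ independent copies of
\[
X=|\tb|^2,\qquad X=|\ta|^2|\tb|^2,\qquad X=|\Re(\bar\ta\tb)|\le|\ta||\tb|,
\]
respectively. In each case let $Y=X\mathbf 1_{\{|\ta|^2\le L\}}$. As $\ta$ and
$\tb$ have the same law, H\"older's inequality gives
$\E(|\ta|^r|\tb|^s)\le\E|\ta|^{r+s}$ for $r,s\ge0$. For $l\ge2$, the moment
$\E Y^l$ is thus at most $\E|\ta|^{2l}$ in the first and third cases. In the second
case it is at most $L^{l-2}\E(|\ta|^4|\tb|^{2l})\le L^{l-2}\E|\ta|^{2l+4}$. By
Lemma \ref{lem:mean}(a), in all three cases
\[
\E Y^l\le\frac{(l+3)!}{2^{l+2}}L^{l-2}\le4\,l!\,L^{l-2}.
\]
Likewise $\E X^2\le\E|\ta|^8<9$, so
\[
0\le\E X-\E Y\le\big(\E X^2\cdot\PP(|\ta|^2>L)\big)^{1/2}\le6n^{-6}\le\theta^2/2 .
\]
Apply Proposition \ref{pro:bern} with $v=8$ and $t=\theta^2/2$. Except with
probability $2\exp(-n\theta^4/(72L))$, the average of the $n$ copies of $Y$ lies
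within $\theta^2$ of $\E X$.

\emph{A net.} Take a $\theta$-net of the unit sphere from Proposition
\ref{pro:net}. The last conclusion holds in all three cases and at all points of
the net, except with probability
\[
6\,(3/\theta)^{4d}\exp\Big(-\frac{n\theta^4}{864\log n}\Big)\le n^{-11}.
\]
Indeed, for large $C_\delta$, half of $n\theta^4/(864\log n)$ exceeds
$4d\log(3/\theta)$ and the other half exceeds $\log(6n^{11})$. On the event
(\ref{eq:max}), the truncation changes no summand. Recall that
$|\sqrt s-\sqrt{s'}|\le\sqrt{|s-s'|}$ for $s,s'\ge0$, and that
$\theta^2\le\theta$. Hence, with probability at least $1-6n^{-11}\ge1-n^{-10}$, we
have both (\ref{eq:max}) and $|N_i-M_i|\le\theta$ on the net for $i=1,2,3$.

\emph{All directions.} On the unit sphere each $M_i$ is at most $2$, by
(\ref{eq:M}) and $M_3\le M_2$. Let $\Lambda$ be the maximum of $N_i$ on the sphere.
Being seminorms, $N_i$ and $M_i$ are Lipschitz with constants $\Lambda$ and $2$.
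Comparing a maximizer of $N_i$ with its nearest net point gives
$\Lambda\le2+\theta+\Lambda\theta$, so $\Lambda\le3$. The same comparison at an
arbitrary unit vector gives $|N_i-M_i|\le3\theta+\theta+2\theta=\delta$. By
homogeneity, $\mathrm{SC}(\delta)$ holds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm}]
Let $\epsilon=1/(500\sqrt K)$, $\delta=\epsilon^2/25$ and $C=C_\delta$, and work on
the event of Lemma \ref{lem:conc}. If $\dist(\z,\x)\le\epsilon$, then
(\ref{eq:max}) gives
$|\al_k^*\z|^2\le2|\ta_k|^2+2\epsilon^2\|\al_k\|^2\le3L+4\epsilon^2d$ for every
$k$. Therefore
\[
\eta\|\bm A\z\|_\infty^2\le36\,\eta\log n+4\epsilon^2\eta d
\le36\cdot10^{-5}+\frac4{500^2}<\frac1{1600},
\]
and Lemma \ref{lem:step} applies to every such $\z$. Lemma \ref{lem:init} gives
$\dist(\z_0,\x)\le\epsilon$. By induction, $\dist(\z_t,\x)\le\epsilon$ and
(\ref{eq:rate}) hold for all $t\ge0$.
\end{proof}

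\section{Concluding Remarks}\label{sec:end}
We have derived the linear convergence of QWF from the identities (\ref{eq:pm}),
the Gaussian inequality (\ref{eq:gap}), and the concentration of three seminorms.
We did not optimize the constants. In particular, the small margin in
(\ref{eq:gap}) leads to a neighborhood of radius $\frac1{500}$, whereas \cite{CN}
works with radius $\frac18$. For the theorem, a smaller radius affects only the
unspecified constant in the sample size.

Lemma \ref{lem:step} restricts the step size only through
$\|\bm A\z_t\|_\infty$. To justify fixed steps of order $1/\log n$, it would
therefore suffice to show that $\|\bm A\z_t\|_\infty^2\lesssim\log n$ along the
trajectory, as is done for real signals in \cite{MWCC}. We do not address that
question here.

\appendix[Auxiliary Results]
The even moments in (a) and the formula in (b) also appear in \cite{CN}. We include
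their short proofs for completeness.

\begin{lem}\label{lem:mean}
Let $\al\in\Q^d$ have independent $\mathcal N_\Q$ entries. Let $\x,\uu\in\Q^d$ with
$\|\x\|=1$, and put $\ta=\al^*\x$, $\tb=\al^*\uu$.

\noindent{\rm(a)} We have $\ta\sim\mathcal N_\Q$, $\E e^{|\ta|^2}=4$, and
$\E|\ta|^{2s}=\Gamma(s+2)/2^s$ for $s\ge0$.

\noindent{\rm(b)} We have $\E|\tb|^2=\|\uu\|^2$ and
$\E(|\ta|^2|\tb|^2)=\|\uu\|^2+\frac12|\x^*\uu|^2$.

\noindent{\rm(c)} If $\x^*\uu\in\R$, then
$3\,\E|\Re(\bar\ta\tb)|\ge1.02\,\big(\E(|\ta|^2|\tb|^2)\big)^{1/2}$.
\end{lem}

\begin{proof}
(a) The real coordinates of $\al^*\x$ are the inner products
$\Re(\al^*\x\mathtt e)$ with $\mathtt e\in\{1,-\ii,-\jj,-\kk\}$. The four vectors
$\x\mathtt e$ are orthonormal in $\R^{4d}$, so $\ta\sim\mathcal N_\Q$. Thus
$4|\ta|^2$ is chi-squared with four degrees of freedom, and $|\ta|^2$ has density
$4te^{-2t}$ on $t>0$. Both formulas follow by integration.

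(b) Write $\uu=\x\mathtt r+\bm v$ with $\mathtt r=\x^*\uu$, and let
$\sigma=\|\bm v\|$. Then $\x^*\bm v=0$ and $\|\uu\|^2=|\mathtt r|^2+\sigma^2$. Every
vector $\bm v\mathtt e$ is orthogonal to every $\x\mathtt e'$, so the Gaussian
$\al^*\bm v$ is independent of $\ta$. We may therefore write
$\tb=\ta\mathtt r+\sigma\mathtt g$, where $\mathtt g\sim\mathcal N_\Q$ is
independent of $\ta$. The cross terms have mean zero, while $\E|\ta|^2=1$ and
$\E|\ta|^4=\frac32$. This gives
\[
\E|\tb|^2=|\mathtt r|^2+\sigma^2,\qquad
\E(|\ta|^2|\tb|^2)=\tfrac32|\mathtt r|^2+\sigma^2 .
\]

(c) Now $\mathtt r$ is real, so $\Re(\bar\ta\tb)=U+V$ with $U=\mathtt r|\ta|^2$ and
$V=\sigma\Re(\bar\ta\mathtt g)$. Given $\ta$, the variable $V$ is a centered
Gaussian with standard deviation $\sigma|\ta|/2$. Hence
\[
\E|U|=|\mathtt r|,\qquad
\E|V|=\frac\sigma2\sqrt{\frac2\pi}\cdot\frac{\Gamma(5/2)}{\sqrt2}=\frac{3\sigma}8 .
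\]
Since $(U,V)$ and $(U,-V)$ have the same law,
\[
\mu:=\E|U+V|=\E\,\frac{|U+V|+|U-V|}2=\E\max\{|U|,|V|\}
\ge\max\Big\{|\mathtt r|,\frac{3\sigma}8\Big\}.
\]
It follows that
\[
\E(|\ta|^2|\tb|^2)=\frac32|\mathtt r|^2+\sigma^2
\le\Big(\frac32+\frac{64}9\Big)\mu^2\le8.62\,\mu^2
\le\Big(\frac{3\mu}{1.02}\Big)^2.\qedhere
\]
\end{proof}

\end{document}
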